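\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\St}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\Mem}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bigO}{\mathrm{O}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bo}{\mathbf{o}}

\title{Counterfactual equivalence with bounded memory,\\ and finite deterministic environments for all horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

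\begin{document}
\maketitle

\begin{abstract}
Over a fixed number of turns, a finite Partially Observable Markov Decision Process (POMDP) is counterfactually equivalent to a deterministic one. The size of the deterministic POMDP grows without bound with the horizon.
This paper removes the horizon, for a bounded number of agents with bounded memory and a fixed error $\eps>0$.
One finite deterministic POMDP reproduces the distribution of their joint memory to within $\eps$ at every turn, for all time-invariant stochastic controllers at once. No mixing, discounting or observability is assumed.
For one agent with $M$ memory states, in a $k$-state POMDP whose non-zero one-step probabilities are at least $p$, polynomially many initial states suffice. So do $(C/p)^{kM}$ states in all, up to a polynomial factor, where $C$ is an absolute constant.
For fixed $\eps<1/2$, some POMDPs need $\Omega((1/p)^{k(M-1)}/M)$ states.
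The proof is probabilistic. It also gives polynomially many eventually periodic bit sequences that look random, at every length, to all probabilistic automata of a given size.
\end{abstract}

\section{Introduction}

A POMDP \citep{kaelbling} draws fresh randomness on every turn.
\citet{armstrong} showed that, up to any fixed horizon, this randomness can be moved into the initial state of a finite deterministic POMDP.
The two environments are counterfactually equivalent: they cannot be told apart even by several agents who share one realisation of the environment and try different actions in it.
In the deterministic one, all learning is learning about the initial state.

That construction stores the outcome of every future random event. As Armstrong points out, it stops being finite when the horizon is removed.
So it leaves open whether an agent that runs forever can ever regard its world as a finite deterministic machine with an unknown starting state.

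This paper shows that it can, to any positive accuracy, if its memory is bounded, and determines how large the machine must be.
Take a $k$-state POMDP whose non-zero one-step probabilities are at least $p$. Let $n$ agents be run by a time-invariant stochastic controller with $M$ memory states.
Theorem~\ref{thm:main} gives one finite deterministic POMDP in which, for every such controller and at every turn, the distribution of the memory is within $\eps$ of the true one.
Fix $n$, $\eps<1/2$, and the numbers of actions and observations (at least three and four). Together with Theorem~\ref{thm:lower}, this shows that the logarithm of the number of states needed is, in the worst case,
\[
\Theta\big(Mk^n\log(1/p)\big).
\]
The number of possible \emph{initial} states is only polynomial in $M$, $k$ and $\log(1/p)$. Thus logarithmically many random bits, drawn once, replace an infinite stream of noise.

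The closest other work is that of \citet{ng}, who replace a POMDP by a sample of deterministic scenarios. Their bounds apply to very large state spaces, but grow with the effective horizon.
Horizon-free sample bounds are known for fully observed problems \citep{li}.
Pseudorandom generators for bounded space \citep{nisan} fool observers who have a clock, so their seeds must grow with the length of the output.
\citet{hellman} showed that a probabilistic automaton of bounded size cannot detect a small bias in independent coin flips, however long it runs. Here the alternative to be concealed is not a biased coin but a periodic sequence.
Deterministic substitutes for randomness are also known for hitting probabilities and long-run frequencies of one given Markov chain \citep{holroyd}, and for average payoffs against finite automata in repeated games \citep{benporath,neyman}.

The difficulty is that a stochastic controller can have arbitrarily small transition probabilities. It can therefore gather evidence for far longer than the period of any environment fixed in advance, and an argument that loses a fixed amount per period proves nothing.
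The proof instead bounds the error in each transition \emph{relative} to how often that transition is used. It then shows that such errors do not accumulate.

\section{Setup and notation}

An \emph{environment} is a POMDP without rewards, $\mu=(\St,\Ac,\Ob,T,O,T_0)$. It consists of
\begin{itemize}
\item finite sets $\St$, $\Ac$, $\Ob$ of states, actions and observations, with $k=|\St|$,
\item transition probabilities $T(s'\mid s,a)$ and observation probabilities $O(o\mid s)$,
\item a distribution $T_0$ for the initial state.
\end{itemize}
It is \emph{deterministic} if $T$ and $O$ take only the values $0$ and $1$.
Fix $p\in(0,1/2]$ such that
\begin{equation}\label{eq:p}
O(o\mid s)\,T(s'\mid s,a)\in\{0\}\cup[p,1]\qquad\text{for all }s,o,a,s'.
\end{equation}

A \emph{letter} $\sigma$ is a pair of maps $\sigma_O:\St\to\Ob$ and $\sigma_T:\St\times\Ac\to\St$. It settles every chance event of one turn.
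A random letter has independent entries $\sigma_O(s)\sim O(\cdot\mid s)$ and $\sigma_T(s,a)\sim T(\cdot\mid s,a)$. Let $\Sigma$ be the set of letters of non-zero probability.
A \emph{tape} is an infinite word $x=x_1x_2\ldots$ over $\Sigma$, and $x(s,t]$ denotes $x_{s+1}\ldots x_t$.

An \emph{environment policy} is an initial state drawn from $T_0$, together with an independent tape of independent random letters. This is the notion of \citet{armstrong}, with no bound on the length.
If $x_t=\sigma$, then on turn $t$ an agent in state $s$ observes $\sigma_O(s)$, picks an action $a$, and moves to $\sigma_T(s,a)$.

Distributions are row vectors, functions are column vectors, and $\one$ is the all-ones column.
Inequalities between vectors or matrices are entrywise.
The matrix norm $\|\cdot\|$ is the largest absolute row sum, and $\|X\|_2=(\E X^2)^{1/2}$ for a random variable $X$.
The constant $C$, and those hidden by $\bigO(\cdot)$, are absolute.

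\section{Counterfactual equivalence with bounded memory}

The agents are allowed to communicate freely, so it is simplest to give them a common memory.

\begin{definition}[Team]
An $(n,M)$-team has $n$ agents, a memory set $\Mem$ of size $M$ with an initial distribution, and a stochastic rule $\theta(\ba,m'\mid m,\bo)$, where $\ba\in\Ac^n$ and $\bo\in\Ob^n$.
Each agent has its own current state, and all share one environment policy.
On each turn the team sees the $n$ observations $\bo$ and its memory $m$. It then draws the $n$ actions $\ba$ and the next memory $m'$ from $\theta$, using private randomness.
\end{definition}

A $(1,M)$-team is a stochastic finite-state controller. The rule $\theta$ is the same on every turn, and its entries are arbitrary real probabilities.

\begin{definition}[Bounded-memory counterfactual equivalence]
Two environments with the same $\Ac$ and $\Ob$ are $(n,M,\eps)$-counterfactually equivalent if the following holds for every $(n,M)$-team and every $t\geq0$: the distributions of its memory after $t$ turns in the two environments are within $\eps$ in total variation.
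\end{definition}

Armstrong's counterfactual equivalence asks that any finite collection of policies, sharing an environment policy, have the same joint distribution of histories in both environments.
This is the same as $(n,M,0)$-counterfactual equivalence for all $n$ and $M$.
Indeed, a large enough team can run given policies for a given time and record their histories. Conversely, the joint distribution of the responses to all action sequences determines the behaviour of every team.

\section{Examples}\label{sec:examples}

Let $\mu$ be a fair coin: one state, one action, and observations $\pm1$.
Any finite deterministic $\mu^*$ with one action produces one of finitely many sequences. After some time $t_0$, these all have a common period $L$.

\paragraph{Some error is needed.}
Two memory states can record whether every observation so far was $+1$. In $\mu$ this has probability $2^{-t}$. In $\mu^*$ its probability takes only finitely many values.

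\paragraph{The agent cannot have a free clock.}
If the rule may depend on the turn, a two-state agent can store one observation after $t_0$ and compare it with the one $L$ turns later. They agree with probability $1$ in $\mu^*$ and $1/2$ in $\mu$.

\paragraph{Bounded dimension is not enough.}
Following an idea of \citet{aaronson}, let the memory be one qubit, rotated by the angle $\pi o/K$ on observation $o$, for a large integer $K$.
Let $S_t$ be the sum of the first $t$ observations. A measurement at time $t$ finds the initial state with probability $\frac12(1+\E\cos(2\pi S_t/K))$.
In $\mu$ this tends to $1/2$.
In $\mu^*$ we have $S_t\equiv S_{t_0}\pmod K$ at all times $t=t_0+jKL$, so at those times it is close to $1$.

\paragraph{The obvious constructions fail.}
Suppose $\mu^*$ repeats a random word of length $L$, even starting from a random position. After $2L$ turns the number of $+1$s is even, and two memory states detect this.
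A finite sample of independent infinite tapes fails too. Almost surely there is a turn on which all of them show $+1$.

\section{Finite underlying deterministic environment}

The main result is the following.

\begin{theorem}\label{thm:main}
Let $\mu$ have $k$ states and satisfy \eqref{eq:p}. Let $n,M\geq1$ and $0<\eps<1/2$, and put $w=Mk^n$.
Then some deterministic environment $\mu^*$ is $(n,M,\eps)$-counterfactually equivalent to $\mu$.
It has at most $N_0$ initial states of non-zero probability, and at most
\[
N_0\,(C/p^{\,n})^{w}
\]
states in all. Here $N_0$ is a fixed polynomial in $n$, $w$, $(|\Ac||\Ob|)^n$, $\log(1/p)$ and $1/\eps$.
\end{theorem}

It follows from a statement about tapes.
Let $\Sigma$ be any finite alphabet with a probability distribution.
An \emph{automaton} on a set $Q$ of $w$ states is a family $(P_\sigma)_{\sigma\in\Sigma}$ of stochastic matrices.
Write $P=\E P_\sigma$ for its mean, and $P_u=P_{u_1}\cdots P_{u_t}$ for a word $u$.
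The automaton is \emph{$p$-bounded} if $P_\sigma\leq P/p$ for all $\sigma$. This puts no lower bound on the non-zero entries of $P$.
A tape $uv^\infty=uvvv\ldots$ has \emph{size} $|u|+|v|$.

\begin{theorem}\label{thm:tapes}
Let $0<p\leq1/2$ and $0<\eps<1/2$. Let $\mathcal F$ be a set of $p$-bounded automata on $Q$ that lies in a $D$-dimensional linear subspace of $\mathbb R^{\Sigma\times Q\times Q}$.
There are tapes $x^1,\ldots,x^R$ of size at most $L$, where
\[
L=(C/p)^w\eps^{-7},\qquad R=\bigO\big((D+w^2)^2\eps^{-4}\log^2L\big),
\]
such that
\[
\Big|\frac1R\sum_{i=1}^R\alpha P_{x^i(0,t]}f-\alpha P^tf\Big|\leq\eps
\]
for every automaton in $\mathcal F$, every distribution $\alpha$, every $f\in[0,1]^Q$, and every $t\geq0$.
\end{theorem}

For fair bits, every automaton is $\frac12$-bounded and one can take $D=2w^2$. So a seed of $\bigO(\log(w/\eps))$ bits is enough to fool all $w$-state probabilistic automata at all lengths.

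\begin{proof}[Proof of Theorem~\ref{thm:main} from Theorem~\ref{thm:tapes}]
Let $Q=\Mem\times\St^n$, and apply letters to tuples coordinate by coordinate. A team defines the automaton
\[
P_\sigma\big((m,\bs),(m',\bs')\big)=\sum_{\ba}\theta\big(\ba,m'\mid m,\sigma_O(\bs)\big)\,1[\sigma_T(\bs,\ba)=\bs'].
\]
This is linear in $\theta$, so these automata lie in a space of dimension at most $M^2(|\Ac||\Ob|)^n$.

Fix $\sigma\in\Sigma$, $\bs$ and $\ba$. By \eqref{eq:p}, a random letter agrees with $\sigma$ on both $\sigma_O(\bs)$ and $\sigma_T(\bs,\ba)$ with probability at least $p^n$. Repeated entries only increase this probability.
Hence the mean of each term of the sum is at least $p^n$ times its value at $\sigma$, and the automaton is $p^n$-bounded.

Take the tapes of Theorem~\ref{thm:tapes}. A state of $\mu^*$ is a triple $(s,i,j)$, with $s\in\St$, $i\leq R$, and $j$ a position in the word $uv$ that describes $x^i$.
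Let $\sigma$ be the letter at that position. The state emits $\sigma_O(s)$, and action $a$ leads to $(\sigma_T(s,a),i,j')$. Here $j'$ is the next position, and the last position of $v$ is followed by its first.
Initially $s\sim T_0$, $i$ is uniform, and $j=1$.

This $\mu^*$ is deterministic, with at most $kR$ initial states and $kRL$ states.
Agents sharing an environment policy in $\mu^*$ share the initial state, so they always agree on $i$ and $j$.
Let $\alpha$ be the initial distribution of $(m,\bs)$. After $t$ turns its distribution is $R^{-1}\sum_i\alpha P_{x^i(0,t]}$ in $\mu^*$, and $\alpha P^t$ in $\mu$. Taking $f$ to be an indicator function gives the result.
\end{proof}

\begin{corollary}
Apply Theorem~\ref{thm:main} with $2M$ memory states. Then for every $(n,M)$-team and every reward $r(\bo,\ba)\in[0,1]$, the expected reward on each turn differs by at most $\eps$ between $\mu$ and $\mu^*$.
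The same holds for the average reward over any horizon, the normalised discounted reward for any discount factor, and the long-run average reward.
\end{corollary}
\begin{proof}
Add one bit of memory, and on each turn set it to $1$ with probability $r(\bo,\ba)$. This gives the first claim. The other quantities are weighted averages over turns, or limits of these.
\end{proof}

Sections~\ref{sec:powers} to~\ref{sec:tapes} prove Theorem~\ref{thm:tapes}.
Each tape will be a random word of \emph{random length}, followed by repetitions of a second random word. The following constants are used throughout:
\begin{equation}\label{eq:const}
\begin{gathered}
d=\operatorname{lcm}(1,\ldots,w),\qquad \kappa=64w^3,\qquad V=9^w\kappa d,\\
\eta=\frac{\eps}{128\,dwV},\qquad \ell=\big\lceil 2^{32}w^7d\,(16/p)^w\eta^{-2}\eps^{-3}\big\rceil.
\end{gathered}
\end{equation}
Since $d\leq3^w$ \citep{hanson}, we have $\ell\leq2^{\bigO(w)}p^{-w}\eps^{-5}$.

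\subsection{Powers of a stochastic matrix}\label{sec:powers}

A chain may take arbitrarily long to settle. But, apart from periodic motion, the total distance it travels is bounded in terms of $w$ alone.

\begin{lemma}\label{lem:powers}
Let $P$ be a $w\times w$ stochastic matrix and let $\omega_s=\|P^{s+d}-P^s\|$. Then $\sum_{s\geq0}\omega_s\leq V$, and $\omega_s\leq V/(s+1)$.
\end{lemma}

Bounds of this kind for linear systems go back to \citet{boyd}, and the use of the Malmquist basis below follows \citet{nikolski}.
The proof also uses the inequality of \citet{dmitriev}; see also \citet{kellogg}. It says that, for $w\geq3$, every eigenvalue $\lambda$ of a $w\times w$ stochastic matrix satisfies
\begin{equation}\label{eq:DD}
\operatorname{Re}\lambda+|\operatorname{Im}\lambda|\tan(\pi/w)\leq1.
\end{equation}

\begin{proof}
We first show that each eigenvalue $\lambda$ of $P$ satisfies
\begin{equation}\label{eq:sector}
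|1-\lambda^d|\leq\kappa d\,(1-|\lambda|).
\end{equation}
Put $a=1-|\lambda|$. The claim is trivial unless $a<1/(32w^3)$, so assume this.
Let $\zeta=\lambda/|\lambda|$, and take an eigenvector $f$ with $f(q_0)=1=\max|f|$.
For $0\leq j\leq w$, the number $\lambda^j=(P^jf)(q_0)$ is an average of values of $f$.
So some $q_j$ has $\operatorname{Re}(f(q_j)\bar\zeta^j)\geq1-wa$, and hence $|f(q_j)-\zeta^j|^2\leq2wa$.
Two of the $q_j$ coincide. Therefore $|1-\zeta^r|\leq2\sqrt{2wa}<1/(2w)$ for some $1\leq r\leq w$.

Write $\lambda^r=be^{i\vartheta}$ with $b=|\lambda|^r$ and $|\vartheta|\leq1/w$.
If $w\geq3$, apply \eqref{eq:DD} to $P^r$. Using $\cos\vartheta\geq1-|\vartheta|/(2w)$ and $|\sin\vartheta|\tan(\pi/w)\geq2|\vartheta|/w$, we get $b|\vartheta|\leq w(1-b)$.
If $w\leq2$, the eigenvalues are real, so $\vartheta=0$ and the same inequality holds.
Thus $|1-\lambda^r|\leq(w+1)(1-b)\leq(w+1)ra$. As $r$ divides $d$, \eqref{eq:sector} follows.

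Now fix $c\in(0,1)$, and let $\lambda_1,\ldots,\lambda_w$ be the eigenvalues of $B=cP$, with multiplicity. They satisfy \eqref{eq:sector} too, because
\[
|1-c^d\lambda^d|\leq\kappa d(1-|\lambda|)+d|\lambda|(1-c)\leq\kappa d(1-c|\lambda|).
\]
Put
\[
b_j(z)=\frac{z-\lambda_j}{1-\bar\lambda_jz},\qquad g_j(z)=\frac{\sqrt{1-|\lambda_j|^2}}{1-\bar\lambda_jz}\prod_{i<j}b_i(z)=\sum_{s\geq0}g_{j,s}z^s.
\]
The $g_j$ form the Malmquist basis. This is an orthonormal basis for the orthogonal complement of $b_1\cdots b_wH^2$ in the Hardy space $H^2$ of the disc.
So $z^s-\sum_j\overline{g_{j,s}}\,g_j(z)$ vanishes at the $\lambda_j$, with multiplicity. By the Cayley--Hamilton theorem, $B^s=\sum_j\overline{g_{j,s}}\,g_j(B)$.

Let $|g|_1$ be the sum of the absolute values of the Taylor coefficients of $g$. This norm is submultiplicative, and $\|g(B)\|\leq|g|_1$. Also $|b_j|_1=1+2|\lambda_j|\leq3$, and
\[
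\Big|\frac{1}{1-\bar\lambda_jz}\Big|_1=\frac1{1-|\lambda_j|},\qquad
\Big|\frac{1-z^d}{1-\bar\lambda_jz}\Big|_1\leq d+\frac{|1-\lambda_j^d|}{1-|\lambda_j|}\leq(1+\kappa)d.
\]
Consequently
\[
\sum_s\|B^{s+d}-B^s\|\leq\sum_j|(1-z^d)g_j|_1\,|g_j|_1\leq\sum_{j=1}^w9^{j-1}\cdot2(1+\kappa)d\leq V.
\]
Let $c\to1$ in each finite partial sum to get the first claim. The second follows because $\omega_s$ is non-increasing.
\end{proof}

\subsection{Rare states}

Conditioned on the tape, the probability of a rare state might be zero on most turns and far above its mean on a few. No short tape could imitate that.
The next lemma rules it out, with a bound that does not depend on how rare the state is.

\begin{lemma}\label{lem:moment}
Take a $p$-bounded automaton, independent random letters $(x_t)_{t\in\Z}$, a distribution $\beta$, and $0<\gamma<1$. Put
\[
Z_t=(1-\gamma)\sum_{j\geq0}\gamma^j\beta P_{x(t-j,t]}.
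\]
Then $\|Z_t(q)\|_2\leq4^wp^{-(w-1)/2}\,\E Z_t(q)$ for every $q$.
\end{lemma}

\begin{proof}
The process $Z_t$ is stationary. It satisfies $Z_t=Z_{t-1}P'_{x_t}$, where $P'_\sigma=\gamma P_\sigma+(1-\gamma)\one\beta$ is again $p$-bounded.
Let $P'$ be the mean of $P'_\sigma$, and let $\pi=\E Z_t$. Discard the states with $\pi(q)=0$. On the remaining states, $P'$ is irreducible.

Split these states into non-empty sets $H$ and $W$. We claim that
\begin{equation}\label{eq:cut}
\|Z_t(h)\|_2\leq K\pi(h)\text{ for all }h\in H
\quad\Longrightarrow\quad
\|Z_t(W)\|_2\leq2Kp^{-1/2}\pi(W).
\end{equation}
For $q\in W$, let $I_s(q)=\sum_{h\in H}Z_{s-1}(h)P'_{x_s}(h,q)$ be the mass that enters $W$ at $q$ on turn $s$.
The letter $x_s$ is independent of $Z_{s-1}$, and $\E P'_{x_s}(h,q)^2\leq P'(h,q)^2/p$. So
\begin{equation}\label{eq:inflow}
\|I_s(q)\|_2\leq Kp^{-1/2}\,\E I_s(q).
\end{equation}

Let $B_\sigma$ and $B$ be the restrictions of $P'_\sigma$ and $P'$ to $W\times W$. By irreducibility, $g=\sum_{j\geq0}B^j\one$ is finite.
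For $s\leq t$, let $Y_{s,t}=I_sB_{x(s,t]}\one$. This is the mass that enters on turn $s$ and stays in $W$ through turn $t$, so it is non-increasing in $t$.
Since $B^j\to0$, almost surely $Y_t:=Z_t(W)=\sum_{s\leq t}Y_{s,t}$. In particular $\pi(W)=\E[I_0g]$. Moreover,
\[
Y_0^2\leq2\sum_{s\leq0}Y_{s,0}\sum_{s'\leq s}Y_{s',0}\leq2\sum_{s\leq0}Y_{s,0}\,Y_s.
\]
Both $Y_s$ and $I_s$ are determined by the letters up to turn $s$. Averaging over the later letters, and using stationarity, gives
\[
\E Y_0^2\leq2\sum_{j\geq0}\E[Y_0\,I_0B^j\one]=2\,\E[Y_0\,I_0g]\leq2\|Y_0\|_2\|I_0g\|_2.
\]
By \eqref{eq:inflow}, $\|I_0g\|_2\leq Kp^{-1/2}\pi(W)$. This proves \eqref{eq:cut}.

Now start with $H$ empty and enlarge it in stages.
For some $j\geq1$, the $j$-th largest value of $\pi$ on $W$ is at least $2^{-j}\pi(W)$, since otherwise the values would sum to less than $\pi(W)$.
Move the $j$ states of largest $\pi$ into $H$, and bound each of their coordinates by $Z_t(W)$.
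At the first stage $Z_t(W)=\pi(W)=1$, so $K=2^j$ works.
At each later stage, \eqref{eq:cut} multiplies $K$ by $2^{j+1}p^{-1/2}\leq4^jp^{-1/2}$.
The values of $j$ sum to at most $w$, and there are at most $w-1$ later stages.
\end{proof}

\subsection{Balanced windows}

Fix a $p$-bounded automaton. For $0<\gamma<1$ write $G_\gamma=(1-\gamma)\sum_{j\geq0}\gamma^jP^j$. Put $\gamma_1=1-1/(2\ell)$ and $G=G_{\gamma_1}$.
For stochastic matrices $A_1,A_2,\ldots$, write $A_{(s,t]}=A_{s+1}\cdots A_t$.

\begin{definition}[Balanced window]
A window $(A_1,\ldots,A_{2\ell})$ is balanced if, for all $r,q,q'\in Q$, all residues $a$ modulo $d$, and all $t\leq2\ell$,
\begin{equation}\label{eq:balanced}
\Bigg|\sum_{\substack{\ell<j\leq t\\ j\equiv a\ (\mathrm{mod}\ d)}}A_{(0,j-1]}(r,q)\,(A_j-P)(q,q')\Bigg|\leq\eta\,\ell\,G(r,q)\,P(q,q').
\end{equation}
\end{definition}

\begin{lemma}\label{lem:window}
Let $0\leq i\leq2\ell$. Let $A_j=P$ for $j\leq i$, and $A_j=P_{x_j}$ for $j>i$, with independent random letters $x_j$.
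Then $(A_1,\ldots,A_{2\ell})$ is balanced with probability at least $1-\eps/8$.
\end{lemma}

\begin{proof}
Fix $r$. Put $\nu_t=A_{(0,t]}(r,\cdot)$, $\beta=\ell^{-1}\sum_{s=0}^{\ell-1}P^s(r,\cdot)$ and $\Lambda=32w^2/\eps$.
Call $s\in\{0,\ldots,\ell-1\}$ \emph{light} if $\nu_s\leq\Lambda\beta$.
By Markov's inequality, the expected fraction of $s$ that are not light is at most $w/\Lambda$.
So, with probability at least $1-2w/\Lambda$, at least half of them are light.
In that case, averaging the identity $\nu_t=\nu_sA_{(s,t]}$ over the light $s$ gives
\begin{equation}\label{eq:dominate}
\nu_t\leq b_t:=\frac{2\Lambda}{\ell}\sum_{s=0}^{\ell-1}\beta A_{(s,t]}\qquad(\ell\leq t<2\ell).
\end{equation}

Take $Z_t$ from Lemma~\ref{lem:moment}, with this $\beta$ and the discount $\gamma_0=1-1/\ell$.
Since $\gamma_0^\ell\geq1/4$, we have
\[
b_t\leq32\Lambda\,\E[Z_t\mid(x_j)_{j>i}],\qquad \E Z_t=\beta G_{\gamma_0}\leq4\,G_{\gamma_0}^2(r,\cdot).
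\]
Also $\gamma_0\leq\gamma_1^2$ and $(j+1)\gamma_1^j\leq2\ell$. Hence
$G_{\gamma_0}^2=\ell^{-2}\sum_j(j+1)\gamma_0^jP^j\leq4G$.
Lemma~\ref{lem:moment} and Jensen's inequality now give
\[
\|b_t(q)\|_2\leq2^9\Lambda\,4^wp^{-(w-1)/2}\,G(r,q).
\]

For fixed $q,q'$ and $\ell<j\leq2\ell$, the variables
\[
\min\{\nu_{j-1}(q),b_{j-1}(q)\}\,(A_j-P)(q,q')
\]
are martingale differences. Each has second moment at most $2^{18}\Lambda^2(16/p)^wG(r,q)^2P(q,q')^2$.
Sum them along one residue class. By Doob's maximal inequality, some partial sum exceeds the right side of \eqref{eq:balanced} in absolute value with probability at most $2^{18}\Lambda^2(16/p)^w/(\eta^2\ell)$. (If that right side is zero, the variables vanish.)
When \eqref{eq:dominate} holds, these are the sums in \eqref{eq:balanced}.
A union bound over $r,q,q',a$ therefore bounds the probability of failure by
\[
\frac{2w^2}{\Lambda}+\frac{2^{18}w^3d\,\Lambda^2(16/p)^w}{\eta^2\ell}\leq\frac\eps{16}+\frac\eps{16}.\qedhere
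\]
\end{proof}

\subsection{Errors do not accumulate}

This subsection involves no randomness. In particular, it does not matter if the same window is used again and again.

\begin{definition}[Steady sequence]
A sequence $(A_j)_{j\geq1}$ of stochastic matrices is steady if $A_j=P$ for $j\leq2\ell$, and at least half of the offsets $c\in\{0,\ldots,\ell-1\}$ are good.
An offset $c$ is good if $(A_{s+1},\ldots,A_{s+2\ell})$ is balanced for all $s\geq0$ with $s\equiv c\pmod\ell$.
\end{definition}

From now on $\gamma=1-1/(4\ell)$. Let $\phi$ be the probability distribution on $\Z$ proportional to $\gamma^{|i|}$, and let $\psi$ be $\phi$ conditioned on $d\Z$.
The residue class of $a\in\{0,\ldots,d-1\}$ has weight proportional to $\gamma^a+\gamma^{d-a}\leq1+\gamma^d$. So $\phi(d\Z)\geq1/d$.

\begin{lemma}\label{lem:steady}
Let $(A_j)$ be steady, let $\alpha$ be a distribution, and put $\nu_j=\alpha A_{(0,j]}$. Define
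\[
\Delta_t=\sum_{j\geq0}\psi(j-t)\,(\nu_j-\alpha P^j).
\]
Then $|\Delta_\tau f|\leq\eps$ for all $\tau\in\Z$ and $f\in[0,1]^Q$.
\end{lemma}

\begin{proof}
For $t\in\Z$, define the smoothed distribution and the errors in its flows by
\begin{align*}
\bar\nu_t&=\sum_{j\geq0}\phi(j-t)\,\nu_j,\\
e^a_t(q,q')&=\sum_{\substack{j\geq1\\ j\equiv a\ (\mathrm{mod}\ d)}}\phi(j-t)\,\nu_{j-1}(q)\,(A_j-P)(q,q').
\end{align*}
Put $e_t=\sum_ae^a_t$ and $e'_t=e_t^{\,t\bmod d}/\phi(d\Z)$. All these matrices have zero row sums, and
\begin{equation}\label{eq:evolve}
\bar\nu_t=\bar\nu_{t-1}P+\one^\top e_t+\phi(t)\alpha,\qquad
\Delta_t=\Delta_{t-1}P+\one^\top e'_t.
\end{equation}
The mass of $\bar\nu_t$ is at most $1$. Both $\bar\nu_t$ and $\Delta_t$ decay geometrically as $t\to-\infty$.
Put $\delta=8d\eta=\eps/(16wV)$.

\emph{Step 1: the errors are small relative to $\bar\nu_{t-1}G$.}
Take a good offset $c$. The intervals $(s+\ell,s+2\ell]$ with $s\geq0$ and $s\equiv c\pmod\ell$ are disjoint, and they cover every $j$ with $A_j\neq P$.
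Consider one of them, and average \eqref{eq:balanced} over $r\sim\nu_s$.
This bounds the sum of $\nu_{j-1}(q)(A_j-P)(q,q')$, over any residue class in any subinterval, by $2\eta\ell(\nu_sG)(q)P(q,q')$.

The superlevel sets of $j\mapsto\phi(j-t)$ are intervals. On $(s+\ell,s+2\ell]$ this function is at most $2\phi(s-t+1)$, because $\gamma^{2\ell}\geq1/2$. Integrating over the levels gives
\[
|e^a_t(q,q')|\leq4\eta\ell\sum_{\substack{s\geq0\\ s\equiv c\ (\mathrm{mod}\ \ell)}}\phi(s-t+1)\,(\nu_sG)(q)\,P(q,q').
\]
There are at least $\ell/2$ good offsets. Averaging over them gives $|e^a_t(q,q')|\leq8\eta(\bar\nu_{t-1}G)(q)P(q,q')$. Hence
\begin{equation}\label{eq:stepone}
|e_t(q,q')|,\ |e'_t(q,q')|\leq\delta\,(\bar\nu_{t-1}G)(q)\,P(q,q').
\end{equation}

\emph{Step 2: $\bar\nu_{t-1}G\leq4\bar\nu_{t-1}$.}
Write $\bar\nu=\bar\nu_{t-1}$ and $\rho=\bar\nu G$, so that $\rho=\bar\nu/(2\ell)+\gamma_1\rho P$.
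By \eqref{eq:evolve}, $\bar\nu P+\one^\top e_t\leq\bar\nu_t\leq\bar\nu/\gamma$. Since $\gamma_1\leq\gamma^2$, this gives
\[
\bar\nu\geq\bar\nu/(4\ell)+\gamma_1(\bar\nu P+\one^\top e_t).
\]
So, for any $b\in[1/4,1/2]$, the vector $\chi=\bar\nu-b\rho$ satisfies $\chi\geq\gamma_1(\chi P+\one^\top e_t)$.

Choose $b$ so that $|\chi(q)|\geq\delta\rho(q)$ for all $q$. This is possible because each $q$ excludes an interval of length at most $2\delta$, and $2\delta w<1/4$.
By \eqref{eq:stepone}, $|e_t(q,q')|\leq|\chi(q)|P(q,q')$.
So $\tilde P(q,q')=P(q,q')+e_t(q,q')/\chi(q)$, with $0/0=0$, is a stochastic matrix, and $\chi\geq\gamma_1\chi\tilde P$.
Iterating gives $\chi\geq\gamma_1^j\chi\tilde P^j\to0$. Thus $\chi\geq0$, which proves the claim. It follows that
\begin{equation}\label{eq:relative}
|e_t(q,q')|,\ |e'_t(q,q')|\leq4\delta\,\bar\nu_{t-1}(q)\,P(q,q').
\end{equation}

\emph{Step 3: the total sensitivity is bounded.}
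Put $h_s=P^sf$ and
\[
c_s(q)=\sum_{q'}P(q,q')\,|h_s(q')-h_{s+1}(q)|,\qquad X=\sum_{t\leq\tau}\bar\nu_{t-1}c_{\tau-t}.
\]
We show that $X\leq4wV$. The argument is a discrete form of Tanaka's formula. A related sum of distances is used by \citet{braverman} for regular branching programs. For $y\in[0,1]$, let
\[
F_s(y)=\sum_{q\in Q}\sum_{j=0}^{d-1}|y-h_{s+j}(q)|,\qquad g_s(q)=F_s(h_s(q)).
\]
Each $F_s$ is $wd$-Lipschitz and takes values in $[0,wd]$. Also $|F_s-F_{s+1}|\leq w\omega_s$.

For fixed $q$, the mean of $h_s$ under $P(q,\cdot)$ is $h_{s+1}(q)$, and $|y-h_{s+1}(q)|$ is one of the terms of $F_{s+1}$. Applying Jensen's inequality to the other terms gives
\[
\sum_{q'}P(q,q')F_{s+1}(h_s(q'))\geq g_{s+1}(q)+c_s(q).
\]
The rows of $e_t$ sum to zero, so \eqref{eq:relative} gives
\[
\Big|\sum_{q,q'}e_t(q,q')F_{s+1}(h_s(q'))\Big|\leq4\delta wd\;\bar\nu_{t-1}c_s\leq\tfrac12\bar\nu_{t-1}c_s.
\]
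Use these two bounds in \eqref{eq:evolve}, and drop the non-negative term $\phi(t)\alpha$. The result is
\[
\bar\nu_tg_s\geq\bar\nu_{t-1}g_{s+1}+\tfrac12\bar\nu_{t-1}c_s-w\omega_s.
\]
Set $s=\tau-t$ and sum over $t\leq\tau$. By Lemma~\ref{lem:powers}, $X/2\leq wd+wV\leq2wV$.

\emph{Step 4.}
By \eqref{eq:evolve}, and because the rows of $e'_t$ sum to zero,
\[
\Delta_\tau f=\sum_{t\leq\tau}\sum_{q,q'}e'_t(q,q')\big(h_{\tau-t}(q')-h_{\tau-t+1}(q)\big).
\]
So \eqref{eq:relative} gives $|\Delta_\tau f|\leq4\delta X\leq16\delta wV=\eps$.
\end{proof}

\subsection{Choosing the tapes}\label{sec:tapes}

Lemma~\ref{lem:steady} controls an average over nearby turns. A prefix of random length turns this into a statement about a single turn. Put
\[
J=\lceil4\ell\ln(2/\eps)\rceil,\qquad U=2J+\lceil JV/\eps\rceil.
\]
Then $\psi(|i|>J)\leq2\gamma^J\leq\eps$. Also $U+J+2\ell\leq2^{\bigO(w)}p^{-w}\eps^{-7}$, which is at most $L$ if $C$ is large enough.

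A \emph{random prefix} $u$ is drawn in two steps. First draw $i$ from $\psi$, conditioned on $|i|\leq J$. Then draw $U-i$ independent random letters.

Call $v\in\Sigma^{2\ell}$ \emph{suitable} for an automaton if the following sequence is steady: $U$ copies of $P$, followed by $P_{v_1},\ldots,P_{v_{2\ell}}$ repeated forever.

\begin{lemma}\label{lem:suitable}
Fix a $p$-bounded automaton. A word $v$ of $2\ell$ independent random letters is suitable with probability at least $1-\eps$.
If $v$ is suitable and $u$ is a random prefix, then
\[
\big|\E_u\,\alpha P_{(uv^\infty)(0,t]}f-\alpha P^tf\big|\leq5\eps
\]
for every distribution $\alpha$, every $f\in[0,1]^Q$ and every $t\geq0$.
\end{lemma}

\begin{proof}
A window made only of copies of $P$ is balanced. Each offset involves at most four other distinct windows: two that straddle position $U$, and two rotations of $v$.
Lemma~\ref{lem:window} applies to each, so an offset fails to be good with probability at most $\eps/2$.
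By Markov's inequality, more than half of the offsets fail with probability at most $\eps$.

Now let $v$ be suitable, and put $y=v^\infty$. If $t\leq U-J$, only the prefix has been read and the error is zero. So let $t>U-J$.
Condition on $i$, and put $s=\min\{t,U-i\}$. The mean of $\alpha P_{(uy)(0,t]}$ is then $\alpha P^sP_{y(0,t-s]}$.
For the steady sequence defined by $v$, we have $\nu_{t+i}=\alpha P^{s+i}P_{y(0,t-s]}$.

The exponents $s$, $s+i$, $t$, $t+i$ are all at least $U-2J$, and $d$ divides $i$. By Lemma~\ref{lem:powers},
\[
\|P^{s+i}-P^s\|,\ \|P^{t+i}-P^t\|\leq\frac{JV}{U-2J+1}\leq\eps.
\]
So the difference to be bounded is within $2\eps$ of $\E_i(\nu_{t+i}-\alpha P^{t+i})f$.
Each term of this mean lies in $[-1,1]$; set it to $0$ when $t+i<0$.
Removing the condition $|i|\leq J$ then changes the mean by at most $2\eps$, and turns it into $\Delta_tf$. By Lemma~\ref{lem:steady}, $|\Delta_tf|\leq\eps$.
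\end{proof}

It remains to pick a few words that serve all automata and all turns at once. We use the following standard fact.
Consider events in a finite probability space, indexed by $e$ real parameters. Suppose that, for each point of the space, membership is a Boolean combination of at most $b$ polynomial inequalities of degree at most $b$ in the parameters, where $b\geq2$.
Then the events have VC dimension $\bigO(e\log b)$ \citep{warren,goldberg}. So a sample of
\begin{equation}\label{eq:VC}
\bigO\big((e\log b+\log(1/\xi))\,\eps^{-2}\big)
\end{equation}
independent points estimates all their probabilities to within $\eps$, except with probability $\xi$ \citep{talagrand}.
Applying this to superlevel sets, with one more parameter, gives the same bound for the means of $[0,1]$-valued polynomials of degree at most $b$.

\begin{proof}[Proof of Theorem~\ref{thm:tapes}]
Parametrise $\mathcal F$ linearly by $D$ real numbers.
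Multiply \eqref{eq:balanced} by $\det(I-\gamma_1P)$, which is positive. It becomes a pair of polynomial inequalities in the parameters, of degree at most $2\ell+w+1$.
Suitability of a given $v$ involves at most $4\ell$ non-trivial windows, so it is a Boolean combination of $\ell^{\bigO(1)}$ such inequalities.
By \eqref{eq:VC} and Lemma~\ref{lem:suitable}, there is a list of $R_1=\bigO(D\eps^{-2}\log L)$ words $v$ such that, for each automaton in $\mathcal F$, at most a fraction $2\eps$ of the list is unsuitable.

Fix $v$ on the list, and put $y=v^\infty$. Consider the functions $u\mapsto\alpha P_{(uy)(0,t]}f$ of the random prefix.
For each $t\leq U+J$, they form one family of polynomials in $\alpha$, $f$ and the $D$ parameters.
For $t>U+J$, put $t'=t-U-J$. The function is then
\[
\alpha\,P_u\,B\,P_{y(t',\;t'+U+J-|u|]}\,f,\qquad\text{where }B=P_{y(0,t']}.
\]
The matrix $B$ does not depend on $u$. Treat it as an arbitrary stochastic matrix, at the cost of $w^2$ more parameters. The expression then depends on $t$ only through $t'\bmod2\ell$.

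So all the functions, for all $t\geq0$, lie in $\bigO(L)$ families of $[0,1]$-valued polynomials. Each family has degree $\bigO(L)$ and $\bigO(D+w^2)$ parameters.
By \eqref{eq:VC} and a union bound, some list of $R_2=\bigO((D+w^2)\eps^{-2}\log L)$ prefixes estimates all their means to within $\eps$.

Choose such a list, of the same length $R_2$, for each $v$, and take the $R=R_1R_2$ tapes $uv^\infty$. Each has size at most $L$.
For any automaton in $\mathcal F$ and any $t$, the sampled prefixes contribute an error of at most $\eps$. The unsuitable words contribute at most $2\eps$, and the suitable words at most $5\eps$.
Replacing $\eps$ by $\eps/8$, and enlarging $C$, completes the proof.
\end{proof}

\subsection{Optimality of the underlying deterministic environment}

A team can use the states of its agents as extra memory. This is why the product $Mk^n$ has to appear in the exponent.

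\begin{theorem}\label{thm:lower}
For all $k\geq2$ and $0<p\leq1/2$ there is an environment $\mu$ satisfying \eqref{eq:p}, with $k$ states, three actions and four observations, that has the following property.
Let $n\geq1$, $M\geq2$ and $\eps<1/2$. Let $\mu^*$ be deterministic, with $N$ states, and $(n,M,\eps)$-counterfactually equivalent to $\mu$. Then
\[
N^n\geq\frac{1-2\eps}{M}\,(1/p)^{(M-1)k^n}.
\]
If $p=1/2$, then $\mu^*$ also has at least $(1-\eps)M/2$ initial states of non-zero probability.
\end{theorem}

\begin{proof}
Let $\St=\{0,\ldots,k-1\}$, with initial state $0$. The actions leave the state unchanged, add $1$ modulo $k$, or reset it to $0$.
An observation has two bits. One is a flag saying whether the state is $k-1$. The other is a coin that shows heads with probability $p$.

The team keeps a counter with $W=(M-1)k^n$ values, starting at zero. The states of the agents are its $n$ lowest digits, and $M-1$ memory states hold its highest digit. The flags show where the carries go.
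When the first agent sees heads, the team adds one to the counter. When it sees tails, the team resets the counter.
On overflow the team enters the remaining memory state, `done', and stays there.

In $\mu$, the team is done once the first agent has seen $W$ heads in a row. This happens eventually with probability $1$. It happens within $t$ turns with probability at most $tp^W$.

In $\mu^*$, once the initial state is drawn, the memory and the $n$ states evolve under a fixed map on a set of size $t_0=MN^n$. So the team is done within $t_0$ turns or never.
Comparing the two environments at turn $t_0$, and as $t\to\infty$, gives
\[
1-\eps\leq\Pr\nolimits_{\mu^*}(\text{done within }t_0\text{ turns})\leq MN^np^W+\eps.
\]
This is the first bound.

For the second, let the team store the first agent's last $j=\lfloor\log_2M\rfloor$ coins, while always taking the same actions.
After $j$ turns in $\mu$, its memory is uniform on $2^j\geq M/2$ values.
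In $\mu^*$ it takes one value for each initial state, so at least $(1-\eps)2^j$ initial states are needed.
\end{proof}

Thus, for these environments and fixed $n$ and $0<\eps<1/2$, the least possible $N$ has $\log N=\Theta(Mk^n\log(1/p))$.
For a single agent the leading constant is determined too: $\log N=(1+o(1))Mk\log(1/p)$ as $M\to\infty$ and $p\to0$.

\end{document}
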